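\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{lemmaA}{Lemma A.1}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\emp}{\widehat{\mathbb{P}}_L}
\newcommand{\aset}{\widehat{\mathcal{P}}_L}
\newcommand{\data}[1]{\widehat{\xi}^{\,#1}}
\newcommand{\Jdro}{J^\star_{\mathrm{DRO}}}

\title{Convergence of distributed cutting-surface ADMM\\ via a single variational inequality}
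\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Cherukuri, Zolanvari, Banjac, and Hota for distributed cutting-surface ADMM, an algorithm for convex semi-infinite programs over a network. The proof tests the optimality condition of the primal update at a solution and at the adjacent iterates. It uses no Lagrangian, no edge variables, and no convergence theorem for ADMM. In particular, it covers the instances in which no Lagrange multiplier exists, which the theorem admits and the classical analysis of ADMM excludes. We then derive the guarantee for Wasserstein distributionally robust optimization from finite linear programming duality. An example shows that multipliers can indeed fail to exist.
\end{abstract}

\section{Introduction}\label{sec:intro}

Learning from a small or unreliable data set is often posed as a distributionally robust optimization (DRO) problem, in which the expected loss is minimized against the worst distribution in a Wasserstein ball around the data~\cite{EK}. When the samples are held by different agents, this leads to a semi-infinite program whose constraints are scattered over a network. Cherukuri, Zolanvari, Banjac, and Hota~\cite{CZBH} solve such programs by alternating a step of distributed ADMM with the addition of a cut. Their main theorem says that finitely many cuts are added, and that every limit point is in consensus, is $\eps$-feasible, and costs no more than the optimal value. Our goal is to prove this theorem from first principles, under its original hypotheses.

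\subsubsection*{1) Literature review}
The proof in~\cite{CZBH} has two parts. A packing argument shows that the cuts stop. The remaining iteration is identified with ADMM for a problem with auxiliary variables on the edges, and its convergence is quoted from~\cite{MBG}, a paper on the distributed Lasso. The application to DRO further relies on a strong duality theorem over measures~\cite{LM}. Later works on distributed semi-infinite programming, such as~\cite{FW,ACC}, analyze different algorithms, and we know of no other proof for this one.

The classical analysis of ADMM, see e.g.~\cite[Appendix A]{Boyd}, measures the distance to a saddle point of the Lagrangian. The hypotheses of~\cite{CZBH} do not provide such a point (Section~\ref{sec:example}). The closest work that does without one is by Ryu, Liu, and Yin~\cite{RLY}. Their Lemma~5, stated for Douglas--Rachford splitting, controls the lower limit and the running average of the costs, which is not enough to make \emph{every} limit point optimal. For the augmented Lagrangian method, Andrews, Carpentier, and Taylor~\cite{ACT} obtain an $O(k^{-1/2})$ residual and convergence of the costs without a constraint qualification. They use the fact that this method is the proximal point method on the dual function, which ADMM is not.

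\subsubsection*{2) Setup and contributions}
We prove both convergence results of~\cite{CZBH}: the general one (Proposition~\ref{pr:conv}) and the one for DRO (Proposition~\ref{pr:dro}). The first proof uses only compactness, a first-order optimality condition, and completion of squares. The second adds linear programming duality. The key step is to add two consecutive optimality conditions with weights $k+1$ and $k$. This bounds the residuals by $O(k^{-1/2})$. The dual iterates then grow as $o(k^{1/2})$, and the product of these two quantities bounds the error in the cost.

Several ingredients are borrowed. The description of the iteration by the Laplacian and the signless Laplacian appears in~\cite{Shi}, and running sums of iterates are used in~\cite{MO}. Step~2 below is the telescoping estimate of~\cite{RLY} in our notation. Consecutive optimality conditions are added with equal weights in~\cite{HY}, and potentials with time-dependent weights are a standard tool, see e.g.~\cite{TB}. The Appendix is the classical argument for exchange methods~\cite{BF,HK}. We have not seen the estimate of Step~3 elsewhere.

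\medskip\noindent\textbf{Notation:}
We write $[n]:=\{1,\dots,n\}$ and use $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product. For a symmetric positive semidefinite matrix $M$, let $\ip{a}{b}_M:=a^\top Mb$ and $\norm{a}_M^2:=\ip{a}{a}_M$. Then
\begin{equation}\label{eq:square}
\norm{a}_M^2-\norm{b}_M^2\le 2\ip{a+c}{a-b}_M+\norm{c}_M^2 ,
\end{equation}
since the right side exceeds the left by $\norm{a-b+c}_M^2$.

\section{Problem statement}\label{sec:problem}

The agents $i\in[n]$ are the vertices of a connected undirected graph, and $\NN_i$ is the set of neighbors of $i$. They wish to solve
\begin{equation}\label{eq:sip}
\begin{aligned}
J^\star:=\min_{y\in\YY,\ z_i\in\ZZ_i}\quad&\sum_{i=1}^n\bigl(\varphi_i(z_i)+h_i(y)\bigr)\\
\text{s.t.}\quad& g_i(y,z_i,\xi)\le0\qquad\forall\,\xi\in\Xi,\ i\in[n].
\end{aligned}
\end{equation}
The sets $\YY\subset\real^d$ and $\ZZ_i\subset\real^{d_i}$ are compact and convex, and $\Xi\subset\real^m$ is nonempty and compact. The functions $\varphi_i:\real^{d_i}\to\real$ and $h_i:\real^d\to\real$ are convex, hence continuous. Each $g_i$ is continuous, and convex in $(y,z_i)$. As is implicit in~\cite{CZBH}, the problem is feasible. These are the hypotheses of~\cite{CZBH}, except that we do not ask $g_i$ to be locally Lipschitz.

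The motivating instance is the DRO problem
\begin{equation}\label{eq:dro}
\Jdro:=\inf_{x\in\XX}\Phi(x),\qquad \Phi(x):=\sup_{\Qb\in\aset}\Eb_\Qb[f(x,\xi)].
\end{equation}
Here $\XX$ is nonempty, compact, and convex, and $f$ is continuous, and convex in $x$. The samples $\data{1},\dots,\data{L}\in\Xi$ have empirical distribution $\emp$. Given $\theta>0$, the $1$-Wasserstein ball $\aset$ consists of the distributions $\Qb$ on $\Xi$ for which some coupling $(\xi,\xi')$ of $\Qb$ and $\emp$ satisfies $\Eb\norm{\xi-\xi'}\le\theta$. Agent $i$ holds the samples with indices in $\LL_i$, where the nonempty sets $\LL_1,\dots,\LL_n$ partition $[L]$.

\section{Convergence for convex semi-infinite programs}\label{sec:generic}

We begin by recalling the algorithm. Each agent keeps a copy $y_i$ of the global variable and enforces its constraint only at finitely many points of $\Xi$, called cuts.

\begin{algo}[Distributed cutting-surface ADMM~\cite{CZBH}]\label{alg:dist}
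Fix $\rho,\eps>0$. Agent $i$ starts from $p_i^0=0$, $y_i^0\in\YY$, $z_i^0\in\ZZ_i$, and $\Xi_i^0=\emptyset$. For $k=0,1,\dots$ it does the following.
\begin{enumerate}
\item[(a)] Set $p_i^{k+1}=p_i^k+\rho\sum_{j\in\NN_i}(y_i^k-y_j^k)$.
\item[(b)] Let $(y_i^{k+1},z_i^{k+1})$ be any minimizer of
\[
\varphi_i(z_i)+h_i(y_i)+y_i^\top p_i^{k+1}+\rho\sum_{j\in\NN_i}\Bigl\|y_i-\frac{y_i^k+y_j^k}{2}\Bigr\|^2
\]
over $\FF_i^k:=\{(y_i,z_i)\in\YY\times\ZZ_i \mid g_i(y_i,z_i,\xi)\le0\ \ \forall\,\xi\in\Xi_i^k\}$.
\item[(c)] Find $\xi_i^{k+1}\in\Xi$ that maximizes $g_i(y_i^{k+1},z_i^{k+1},\cdot)$ over $\Xi$ to within $\eps/2$. If the value at this point exceeds $\eps/2$, set $\Xi_i^{k+1}=\Xi_i^k\cup\{\xi_i^{k+1}\}$. Otherwise set $\Xi_i^{k+1}=\Xi_i^k$.
\end{enumerate}
\end{algo}

The sets $\FF_i^k$ are compact and convex, and they are nonempty because~\eqref{eq:sip} is feasible. Hence the algorithm is well defined. We stack the variables as $Y=(y_i)_{i\in[n]}$, $Z=(z_i)_{i\in[n]}$, $p=(p_i)_{i\in[n]}$, and write
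\[
F(Y,Z):=\sum_{i=1}^n\bigl(\varphi_i(z_i)+h_i(y_i)\bigr),\qquad F_k:=F(Y^k,Z^k).
\]
The next result contains~\cite[Proposition III.1]{CZBH}.

\begin{proposition}[Convergence of Algorithm~\ref{alg:dist}]\label{pr:conv}
There is $K\ge1$ such that $\Xi_i^k=\Xi_i^K$ for all $i\in[n]$ and $k\ge K$. Let $J^\circ$ be the optimal value of~\eqref{eq:sip} when the $i$-th constraint is imposed only for $\xi\in\Xi_i^K$. Then every limit point $(\bar Y,\bar Z)$ of $\{(Y^k,Z^k)\}$ satisfies, for all $i,j\in[n]$,
\[
\bar y_i=\bar y_j,\qquad \max_{\xi\in\Xi}g_i(\bar y_i,\bar z_i,\xi)\le\eps,\qquad F(\bar Y,\bar Z)=J^\circ\le J^\star .
\]
\end{proposition}

\begin{proof}
Lemma~A.1 in the Appendix gives $K$ and the bound on $g_i$. Let $\FF$ be the compact convex set of all $(Y,Z)$ with $(y_i,z_i)\in\FF_i^K$ for every $i$. It contains the iterates with $k>K$. The number $J^\circ$ is the minimum of $F$ over the points of $\FF$ with $y_1=\dots=y_n$, and $J^\circ\le J^\star$ because constraints have been dropped.

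The algorithm is unaffected by moving the origin of $\real^d$ or by adding a constant to the cost. We may therefore assume that $J^\circ=0$ and that this minimum is attained at a point $(0,Z^\circ)\in\FF$. From now on $k>K$. The sequences $Y^k$ and $F_k$ are bounded by compactness.

\smallskip\noindent\emph{Step 1: the variational inequality.}
Define symmetric matrices $P$ and $Q$ by
\[
(PY)_i:=\rho\sum_{j\in\NN_i}(y_i-y_j),\qquad (QY)_i:=\rho\sum_{j\in\NN_i}(y_i+y_j).
\]
Their quadratic forms are the sums over the edges of $\rho\norm{y_i-y_j}^2$ and of $\rho\norm{y_i+y_j}^2$. So both are positive semidefinite and, the graph being connected, $\norm{Y}_P=0$ means $y_1=\dots=y_n$. Put
\[
S^k:=Y^0+\dots+Y^k,\qquad D^k:=Y^k-Y^{k-1},\qquad G^k:=PS^k+QD^k .
\]
By (a), $p^k=PS^{k-1}$. By (b), $(Y^k,Z^k)$ minimizes over $\FF$ the sum of $F$ and a quadratic function of $Y$, whose gradient at $Y^k$ is $p^k+(P+Q)Y^k-QY^{k-1}=G^k$. Since $F$ and $\FF$ are convex, first-order optimality gives
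\begin{equation}\label{eq:vi}
F_k-F(Y,Z)\le\ip{G^k}{Y-Y^k}\qquad\forall\,(Y,Z)\in\FF .
\end{equation}

\smallskip\noindent\emph{Step 2: testing at the solution.}
Let $V_k:=\norm{S^k}_P^2+\norm{Y^k}_Q^2$. By~\eqref{eq:square} with $c=0$, and then~\eqref{eq:vi} at $(0,Z^\circ)$,
\begin{equation}\label{eq:V}
V_k-V_{k-1}\le 2\ip{S^k}{Y^k}_P+2\ip{Y^k}{D^k}_Q=2\ip{G^k}{Y^k}\le-2F_k .
\end{equation}
In particular, $V_k=O(k)$.

\smallskip\noindent\emph{Step 3: testing at the adjacent iterates.}
Inequality~\eqref{eq:vi} at times $k$ and $k+1$ gives
\[
F_k-F_{k+1}\le\ip{G^k}{D^{k+1}},\qquad F_{k+1}-F_k\le-\ip{G^{k+1}}{D^{k+1}} .
\]
Adding these with weights $k+1$ and $k$, we get
\begin{equation}\label{eq:weighted}
\ip{kG^{k+1}-(k+1)G^k}{D^{k+1}}\le F_{k+1}-F_k .
\end{equation}
Let $A^k:=S^k-kY^k$ and $B^k:=(k+1)D^k-2Y^k$. Then $A^{k+1}=S^k-kY^{k+1}$ and $B^{k+1}=kD^{k+1}-2Y^k$, so that
\begin{gather*}
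kG^{k+1}-(k+1)G^k=-PA^{k+1}+Q(B^{k+1}-B^k),\\
kD^{k+1}=A^k-A^{k+1}=B^{k+1}+2Y^k .
\end{gather*}
Thus~\eqref{eq:weighted}, multiplied by $k$, reads
\[
\ip{A^{k+1}}{A^{k+1}-A^k}_P+\ip{B^{k+1}+2Y^k}{B^{k+1}-B^k}_Q\le k(F_{k+1}-F_k).
\]
By~\eqref{eq:square}, the quantity $W_k:=\norm{A^k}_P^2+\norm{B^k}_Q^2$ therefore satisfies
\[
W_{k+1}-W_k\le 2k(F_{k+1}-F_k)+4\norm{Y^k}_Q^2 .
\]
So $W_k-2kF_k$ increases in one step by at most $4\norm{Y^k}_Q^2-2F_{k+1}$, which is bounded. Hence $W_k=O(k)$. Since $kY^k=S^k-A^k$ and $(k+1)D^k=B^k+2Y^k$, the bounds on $V_k$ and $W_k$ yield
\begin{equation}\label{eq:res}
\norm{Y^k}_P+\norm{D^k}_Q=O(k^{-1/2}).
\end{equation}

\smallskip\noindent\emph{Step 4: passing to the limit.}
By~\eqref{eq:res}, every limit point is in consensus. It also lies in $\FF$, so its cost is at least $J^\circ=0$. By compactness, $\liminf_k F_k\ge0$. Now~\eqref{eq:V} gives $\limsup_k(V_k-V_{k-1})\le0$, and so $V_k=o(k)$. The last inequality of~\eqref{eq:V}, Cauchy--Schwarz, and~\eqref{eq:res} then give
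\[
F_k\le-\ip{G^k}{Y^k}\le\sqrt{V_k}\,\bigl(\norm{Y^k}_P+\norm{D^k}_Q\bigr)=o(k^{1/2})\,O(k^{-1/2})=o(1).
\]
Thus $F_k\to0=J^\circ$, and by continuity every limit point has cost $J^\circ$.
\end{proof}

The proof shows slightly more than was claimed. The whole sequence of costs converges, and the disagreement $\norm{y_i^k-y_j^k}$ is $O(k^{-1/2})$, with a constant that depends on the run.

\begin{remark}[Comparison with the earlier proof]\label{re:comparison}
Written out in full, the route of~\cite{CZBH} introduces one primal and two dual variables per edge, forms an augmented Lagrangian, eliminates these variables to recover (a) and (b), and then needs a saddle point and a convergence proof for ADMM. Steps 1--4 replace all of this.

Moreover, Steps 3 and 4 are needed only for the instances that the classical analysis leaves out. Suppose, in the normalization above, that the consensus constraint $PY=0$ has a multiplier $S^\circ$, that is, $F(Y,Z)+\ip{S^\circ}{Y}_P\ge0$ on $\FF$. Replace $S^k$ by $S^k-S^\circ$ in $V_k$ and keep the squares that~\eqref{eq:square} discards. Then Step~2 becomes the familiar descent inequality
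\[
\norm{Y^k}_P^2+\norm{D^k}_Q^2+2\bigl(F_k+\ip{S^\circ}{Y^k}_P\bigr)\le V_{k-1}-V_k .
\]
The three terms on the left are nonnegative, hence summable, and the conclusion follows.\hfill$\bullet$
\end{remark}

\section{Convergence for DRO}\label{sec:dro}

We now turn to problem~\eqref{eq:dro}. Fix constants with $\underline f\le f\le\overline f$ on $\XX\times\Xi$.

\begin{algo}[Specialization to DRO~\cite{CZBH}]\label{alg:dro}
Run Algorithm~\ref{alg:dist} with the variables $y=(x,s)$ and $z_i=(v_\ell)_{\ell\in\LL_i}$ and the data
\begin{gather*}
\YY=\XX\times\bigl[0,(\overline f-\underline f)/\theta\bigr],\qquad
\ZZ_i=\bigl[\underline f,\ \underline f+L(\overline f-\underline f)\bigr]^{|\LL_i|},\\
\varphi_i=\sum_{\ell\in\LL_i}v_\ell,\qquad h_i=|\LL_i|\,\theta s,\qquad
g_i=\max_{\ell\in\LL_i}\bigl\{f(x,\xi)-v_\ell-s\norm{\xi-\data{\ell}}\bigr\}.
\end{gather*}
\end{algo}

These data meet the hypotheses of Section~\ref{sec:problem}; for a feasible point take any $x\in\XX$, $s=0$, and $v_\ell=\overline f$. The following result is~\cite[Proposition IV.2]{CZBH}. Proposition~\ref{pr:conv} identifies the limiting cost with the value of a problem that has finitely many constraints, so strong duality over measures is not needed. The bounds on $(s,v)$ and the final integration are standard, see~\cite{LM,EK}.

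\begin{proposition}[Convergence of Algorithm~\ref{alg:dro}]\label{pr:dro}
The cut sets of Algorithm~\ref{alg:dro} are eventually constant. At every limit point the agents share one value $(x^\star,s^\star)$ of the global variable, and, with $v^\star\in\real^L$ collecting the local variables,
\begin{equation}\label{eq:dro-claims}
\sum_{\ell=1}^L v_\ell^\star+L\theta s^\star\le L\Jdro
\qquad\text{and}\qquad
\Phi(x^\star)\le\Jdro+\eps .
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{pr:conv}, only~\eqref{eq:dro-claims} remains to be shown, and its first inequality amounts to $J^\circ\le L\Jdro$. Let $\Omega\subset\Xi$ be the finite set of all cuts and all samples. Fix $x\in\XX$ and consider the following linear program in the variables $\pi_{\ell\omega}$, $\ell\in[L]$, $\omega\in\Omega$:
\[
\max_{\pi\ge0}\Bigl\{\sum_{\ell,\omega}\pi_{\ell\omega}f(x,\omega)\ \Bigm|\
\sum_\omega\pi_{\ell\omega}=1\ \ \forall\,\ell,\quad
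\sum_{\ell,\omega}\pi_{\ell\omega}\norm{\omega-\data{\ell}}\le L\theta\Bigr\}.
\]
It is feasible because $\Omega$ contains the samples. For each feasible $\pi$, the weights $\pi/L$ define a coupling of $\emp$ with a member of $\aset$, so the optimal value is at most $L\Phi(x)$. A linear program with a finite optimal value has a dual solution of the same value. Hence there are $v\in\real^L$ and $s\ge0$ with
\[
f(x,\omega)\le v_\ell+s\norm{\omega-\data{\ell}}\quad\forall\,\ell\in[L],\ \omega\in\Omega,
\qquad \sum_\ell v_\ell+L\theta s\le L\Phi(x)\le L\overline f .
\]
Taking $\omega=\data{\ell}$ gives $v_\ell\ge\underline f$. The nonnegative numbers $v_1-\underline f,\dots,v_L-\underline f,L\theta s$ thus sum to at most $L(\overline f-\underline f)$, which places $s$ and each $v_\ell$ in the intervals of Algorithm~\ref{alg:dro}. As $(x,s,v)$ also satisfies every cut, $J^\circ\le L\Phi(x)$. Taking the infimum over $x$ proves the first inequality.

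For the second, Proposition~\ref{pr:conv} gives
\begin{equation}\label{eq:pointwise}
f(x^\star,\xi)\le v_\ell^\star+s^\star\norm{\xi-\data{\ell}}+\eps\qquad\forall\,\xi\in\Xi,\ \ell\in[L].
\end{equation}
Let $\Qb\in\aset$, take a coupling $(\xi,\xi')$ as in the definition of $\aset$, and let $\Qb_\ell$ be the law of $\xi$ given $\xi'=\data{\ell}$. Integrating~\eqref{eq:pointwise} against $\Qb_\ell$ and averaging over $\ell$ yields
\[
\Eb_\Qb[f(x^\star,\xi)]\le\frac1L\sum_\ell v_\ell^\star+\theta s^\star+\eps\le\Jdro+\eps .\qedhere
\]
\end{proof}

\section{An example}\label{sec:example}

Here we show that a proof of Proposition~\ref{pr:conv} cannot assume a saddle point. Take two adjacent agents, let $\Xi$ and the $\ZZ_i$ be singletons, and write $y=(a,b)\in\YY:=[-1,1]^2$. Let
\[
\varphi_1=\varphi_2=0,\qquad h_1=h_2=b,\qquad g_1=b^2-a,\qquad g_2=b^2+a .
\]
Choose $\rho=1/2$, $\eps<2$, and $y_1^0=y_2^0=0$. Then $y_1^1=y_2^1=(0,-1)$, and both agents add the only possible cut. The origin is the only point satisfying both cuts, so $J^\circ=J^\star=0$.

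For $0<t\le1$, the points $y_1=(t^2,-t)$ and $y_2=(-t^2,-t)$ satisfy their respective cuts. Their total cost is $-2t$, while $\norm{y_1-y_2}=2t^2$. For every $\lambda\in\real^2$ we therefore have $h_1(y_1)+h_2(y_2)+\lambda^\top(y_1-y_2)<0$ when $t$ is small, so the consensus constraint has no multiplier. The same is true of the edge formulation in~\cite{CZBH}, as one sees by setting the edge variables to $(0,-t)$. Proposition~\ref{pr:conv} still applies, and shows that both agents converge to the origin.

\section{Conclusions}

We have derived the convergence of distributed cutting-surface ADMM from the optimality condition of its primal update, with no constraint qualification and no appeal to the convergence theory of ADMM. The guarantee for DRO followed from a finite linear program. Our argument uses that the feasible sets eventually stop changing. It does not settle the question, raised in~\cite{CZBH}, of what happens when the tolerance decreases to zero along the iterations.

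\section*{Appendix}

The lemma below was used in the proof of Proposition~\ref{pr:conv}. It takes the place of the packing argument in~\cite{CZBH} and needs only continuity of $g_i$.

\begin{lemmaA}[The cuts stop]
In Algorithm~\ref{alg:dist} there is $K\ge1$ such that $\Xi_i^k=\Xi_i^K$ for all $i\in[n]$ and $k\ge K$. Every limit point satisfies $g_i(\bar y_i,\bar z_i,\xi)\le\eps$ for all $i\in[n]$ and $\xi\in\Xi$.
\end{lemmaA}

\begin{proof}
Fix $i$ and write $u^k:=(y_i^k,z_i^k)$. Suppose that $g_i(u^k,\xi_i^k)>\eps/2$ for infinitely many $k$. By compactness, $(u^k,\xi_i^k)$ converges to some $(u,\xi)$ along a sequence $k_1<k_2<\cdots$ of such times, and $g_i(u,\xi)\ge\eps/2$. But each iterate satisfies all earlier cuts, so $g_i(u^{k_{r+1}},\xi_i^{k_r})\le0$. In the limit $g_i(u,\xi)\le0$, a contradiction.

Hence there is $K\ge1$ with $g_i(y_i^k,z_i^k,\xi_i^k)\le\eps/2$ for all $i$ and all $k>K$. By (c), no cut is added at these times and $g_i(y_i^k,z_i^k,\xi)\le\eps$ for every $\xi\in\Xi$. This inequality passes to limit points by continuity.
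\end{proof}

\end{document}
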